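# Minimum time preparation of a uniform superposition with an On–Off field held in quantum superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-level system with fixed detuning $\Delta$ and one transverse field bounded between zero and $\Omega_0$. The field is an observable of a freely manipulated quantum controller, so it can be On and Off in superposition. We prove that a pure uniform superposition can then be reached from one of the two levels sooner than with the best classical pulse-sequence if and only if $\Omega_0<\Delta$. For a field with symmetric bounds this never happens. The saving exceeds $2/\Delta$ just below each ratio $\Omega_0/\Delta=\tan(\pi/4n)$, $n\ge2$. When $\pi\Delta/(4\Omega_0)=n+\eta$, with $0<\eta<1$ fixed and $n\to\infty$, it equals $\Delta^{-1}\exp[-(4+\frac8\pi\arctan\eta+o(1))\Delta/\Omega_0]$. We also find the weak-field limit of the minimum time for pure targets at every latitude. The uniform superposition is the critical case: the limiting speed-up factor is one down to the equator, exceeds one beyond it, and equals $\pi/2$ at the opposite pole.

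## I. Introduction

Minimum time problems in quantum control are usually posed with a classical control field. Often, however, the field is produced by another quantum system. A nuclear spin, for example, can be steered by flipping a nearby electron spin, which turns a transverse hyperfine field on and off [1,2].

The classical problem for a qubit with one bounded field has been studied by Boscain and Mason [3] and in many later works [4–6]. Evangelakos, Paspalakis and Stefanatos [7] treated a nonnegative field and the transfer from the north pole of the Bloch sphere to the equator. They found a single On pulse for $\Omega_0\ge\Delta$ and alternating On and Off pulses otherwise. The minimum time forms a staircase with steps at $\Omega_0/\Delta=\tan(\pi/4n)$.

Quantum controllers [8] are known to remove entropy faster than measurement-based feedback, in a strict sense of that term [9], and minimum times have been found for resetting a qubit with an ancilla [10]. Those tasks change the purity of the qubit, which no classical field can do. In the time-optimal studies of spin actuators [2,5], the actuator only selects between two rotations. Closest in spirit to our question is the recent work of Zhu, Chen, Wang and Zheng [11] on preparing two copies of a pure state, with the total Pauli rotation angle as cost. Along the Pauli meridians they find that joint preparation is cheaper exactly beyond the equator. Their model has no drift and allows all Pauli generators.

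Here we keep the system, bounds and target of Ref. [7], and ask whether the time can be shortened by putting the On–Off switch itself in superposition. Since the qubit starts and ends pure, any entanglement with the controller must be undone on the way. We reduce the problem, for a controller of any finite dimension, to four real equations. We then show that the single On pulse remains optimal, while every optimal sequence containing an Off pulse is beaten. For a weak field and away from the steps the saving is exponentially small, and we determine the exponent. For targets beyond the equator it becomes a finite fraction of the total time, which we compute in the weak-field limit.

The problem is formulated in Sec. II and solved for $\Omega_0\ge\Delta$ in Sec. III. Section IV treats $\Omega_0<\Delta$ and Sec. V other latitudes. Examples are given in Sec. VI and open questions in Sec. VII.

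## II. The optimal control problem

With $\hbar=1$, let

$$
\hat H(t)=\frac{\Delta}{2}\sigma_z+\frac12\sigma_x\otimes\hat\Omega(t)+\hat H_C(t),\qquad 0\le\hat\Omega(t)\le\Omega_0. \tag{1}
$$

The Hermitian operators $\hat\Omega$ and $\hat H_C$ act on a finite-dimensional controller and are bounded measurable functions of time. We may choose them freely, as well as the dimension and initial state of the controller. The qubit starts at the north pole. Its final reduced state must be **pure**, with polar angle $\Theta$ and arbitrary phase. Until Sec. V we take $\Theta=\pi/2$.

Let $T_q$ be the minimum time, and $T_{cl}$ the minimum time when $\hat\Omega(t)$ is a number. We measure time in units of $1/\Delta$ and put

$$
r=\Omega_0/\Delta,\qquad g=r/2,\qquad \omega=\sqrt{1+r^2}.
$$

We first show that the possible motions of the Bloch vector $\vec s=(x,y,z)$ are exactly those given by

$$
\begin{gathered}
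\dot{\vec s}=\vec B\times\vec s-gu\,\vec v,\qquad \dot u=g\,\vec v\cdot\vec s,\\
\vec B=(\Omega,0,1),\quad \Omega=g(1+a),\quad \vec v=(0,b,c),\quad a^2+b^2+c^2\le1,
\end{gathered} \tag{2}
$$

with $\vec s(0)=\hat z$ and $u(0)=0$. These equations preserve $s^2+u^2=1$. The target is $u=0$, $z=\cos\Theta$, and classical control is the case $\vec v=0$.

Write $\hat\Omega=g(1+W)$ with $\|W\|\le1$, and set $\vec w=\langle\vec\sigma\otimes W\rangle$. Then

$$
\dot{\vec s}=(g,0,1)\times\vec s+g\,\hat x\times\vec w. \tag{3}
$$

Since $1\pm W\ge0$, we have $|\vec s\pm\vec w|\le1\pm\langle W\rangle$, and hence

$$
|\vec s+\vec w|+|\vec s-\vec w|\le2. \tag{4}
$$

This ellipsoid has semiaxis $1$ along $\vec s$ and semiaxes $u=\sqrt{1-s^2}$ across it. Its points are therefore $\vec w=a\vec s+u\vec k$ with $a^2+k^2\le1$. Choose the representation of least norm and put $\vec v=-\hat x\times\vec k$. This gives the first equation of (2), and with it $d(u^2)/dt=2gu\,\vec v\cdot\vec s$. Thus $u$ is Lipschitz and obeys the second equation where $u>0$. Where $u=0$, we have $\vec v=0$, and $\dot u=0$ almost everywhere.

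Conversely, a solution of (2) gives a solution of (3), (4). Multiply $\vec s$ and $\vec w$ by $1-\epsilon$, which preserves both relations, and define

$$
\rho=\tfrac12(1+\vec s\cdot\vec\sigma)>0,\qquad M=\tfrac12(\vec s\cdot\vec w+\vec w\cdot\vec\sigma).
$$

Squaring $|\vec s\mp\vec w|\le2-|\vec s\pm\vec w|$ gives $|\vec s\pm\vec w|\le1\pm\vec s\cdot\vec w$, that is, $-\rho\le M\le\rho$. Solve

$$
2i\dot C=(\sigma_z+g\sigma_x+g\sigma_xM\rho^{-1})C,\qquad C(0)=\sqrt{\rho(0)}.
$$

The matrices $CC^\dagger$ and $\rho$ solve the same linear initial value problem, so they coincide. Consequently $W^T=C^{-1}M(C^\dagger)^{-1}$ is Hermitian, has norm at most one, and satisfies $M\rho^{-1}C=CW^T$. The state $\sum C_{jk}|j\rangle|k\rangle$ then evolves under (1) with $\hat H_C=0$. Finally let $\epsilon\to0$ and take a weak-* limit of $W$. Solutions of linear equations converge uniformly when their bounded coefficients converge weak-*, so the limit realizes the original motion.

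A single qubit is therefore as good a controller as any. The control set in (2) is compact and convex, and the targets are classically reachable, so the minimum times are attained by Filippov's theorem [12].

## III. Analysis of the optimal control problem and solution for $\Omega_0\ge\Delta$

Let $T$ be the duration of an optimal trajectory. The Maximum Principle [12] provides a nonzero costate $(\vec\lambda,\lambda_u)$, normal to the target $z=u=0$ at time $T$. The controls maximize the control Hamiltonian, whose value is a constant $h\ge0$. Since (2) has an antisymmetric generator, the costate also obeys (2). It is orthogonal to $(\vec s,u)$, and we give it unit length. The vectors

$$
\vec\phi=\vec s\times\vec\lambda,\qquad \vec p=\lambda_u\vec s-u\vec\lambda
$$

satisfy $\vec\phi\cdot\vec p=0$ and $\phi^2+p^2=1$. The control Hamiltonian is $\vec B\cdot\vec\phi+g\vec v\cdot\vec p$, so

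$$
N(a,b,c)=(\phi_x,p_y,p_z),\qquad N=\sqrt{\phi_x^2+p_y^2+p_z^2},\qquad h=\phi_z+g(\phi_x+N). \tag{5}
$$

From (2) we get $\dot{\vec\phi}=\vec B\times\vec\phi+g\vec v\times\vec p$ and $\dot{\vec p}=\vec B\times\vec p+g\vec v\times\vec\phi$. With (5), these give

$$
\begin{gathered}
\dot\phi_x=-\phi_y,\qquad \dot\phi_y=\phi_x-\Omega\phi_z+gcp_x,\\
\dot p_x=-p_y+g(b\phi_z-c\phi_y),\qquad \dot p_y=p_x-gp_z,\qquad \dot p_z=gp_y.
\end{gathered} \tag{6}
$$

The initial state and the target impose

$$
\phi_z(0)=p_x(0)=p_y(0)=0,\qquad p_z(T)=0. \tag{7}
$$

In particular $|\phi_z|\le2g$, by (5). We will also use the angle $\theta=\arg(z-i\lambda_z)$, for which

$$
\theta(0)=0,\qquad \dot\theta=\frac{\Omega\phi_x+gcp_z}{z^2+\lambda_z^2},\qquad z^2+\lambda_z^2=\phi_x^2+\phi_y^2+p_z^2. \tag{8}
$$

The classical optimum obeys the same equations with $\vec p=0$. We recall the part of its structure [3,7] that we need. Before the equator is reached, the zeros of $\phi_x$ are simple, because $\vec\phi\perp\vec s$. The field is On for $\phi_x>0$ and Off for $\phi_x<0$, and

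$$
\ddot\phi_x+(1+\Omega^2)\phi_x=h\Omega. \tag{9}
$$

An initial or final Off pulse could be deleted, so each Off pulse lies between two switchings and lasts $\pi$. An On pulse between two switchings has duration $d\ge\pi/\omega$, as one sees by integrating (9) against $\sin(\pi t/d)$ over it. By (8), $\theta$ is nondecreasing, so $\theta(T_{cl})=\pi/2$ and $\vec\lambda(T_{cl})=-\hat z$.

The On axis makes the angle $\arctan r$ with $\hat z$. Two circles of latitude are therefore met by a common On orbit exactly when their polar angles differ by at most $2\arctan r$. An Off–On pair lasting at most $4\pi$ can produce any such change of polar angle, and no On pulse produces a larger one.

We now compare the quantum and classical motions. Until the target is reached we may write $\zeta=z+iu=|\zeta|e^{i\chi}$. By (2), the unit vector $(x,y,|\zeta|)$ obeys the classical Bloch equations with field

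$$
\Omega_{\rm eff}=g\cos\chi+g(a\cos\chi+b\sin\chi). \tag{10}
$$

For the symmetric bounds $-g\le\hat\Omega\le g$, the first term is absent and $|\Omega_{\rm eff}|\le g$. Hence **with symmetric bounds a quantum controller never reaches a pure uniform superposition sooner than a classical field.** For a nonnegative field, (10) allows negative values, but still $|\Omega_{\rm eff}|\le r$.

We next show that negative values do not help when $r\ge1$. The single On pulse gives $z=(1+r^2\cos\omega t)/\omega^2$, which vanishes at a time no larger than $\pi/\omega$. Suppose that the classical optimum for $|\Omega|\le r$ were shorter. It has $\Omega=r\,\mathrm{sgn}\,\phi_x$ and obeys (9), so its switchings are at least $\pi/\omega$ apart, and there is at most one. Composing the rotations, we find that two opposite pulses of durations $t_1,t_2$ give

$$
z=\frac{1+r^2\cos\omega(t_1+t_2)}{\omega^2}+\frac{8r^2}{\omega^2}\sin\psi_1\sin\psi_2\left(\cos\psi_1\cos\psi_2-\frac{\sin\psi_1\sin\psi_2}{\omega^2}\right),
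$$

where $\psi_j=\omega t_j/2$. The first term is positive, and the second is nonnegative because $\psi_1+\psi_2<\pi/2$. This contradicts $z=0$, and therefore

$$
\boxed{\,T_q=T_{cl}=\omega^{-1}\arccos(-1/r^2)\quad\text{for } r\ge1.\,} \tag{11}
$$

## IV. Speed-up when $\Omega_0<\Delta$

For $r<1$ one On pulse cannot reach the equator, so the classical optimum contains an Off pulse. We first compute the effect of a small entangling perturbation, and then make two choices of it.

### A. Perturbation of the classical pulse-sequence

Let $\vec s,\vec\lambda,\vec\phi$ belong to a classical optimum, with $T=T_{cl}=O(1/g)$ and $a_0=\mathrm{sgn}\,\phi_x$. Let $\vec\nu=(0,\beta,\gamma)$ be bounded and vanish after some time $T_0<T$. Suppose that

$$
\dot U=g\vec\nu\cdot\vec s,\qquad \dot V=g\vec\nu\cdot\vec\lambda,\qquad U(0)=U(T_0)=0, \tag{12}
$$

and define

$$
Q=-\int\Big(U\dot V+\frac g2|\phi_x|\nu^2\Big)dt,\qquad D=\int\nu^2dt,\qquad z_0=\min_{[0,T_0]}z>0.
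$$

On $[0,T_0]$ we drive a new trajectory $(\vec s_\epsilon,u_\epsilon)$ with

$$
b=\epsilon\beta,\qquad c=\epsilon\,\frac{\vec\nu\cdot\vec s-\beta y_\epsilon}{z_\epsilon},\qquad a=a_0\sqrt{1-b^2-c^2},
$$

and afterwards with the classical control. This choice gives $u_\epsilon=\epsilon U$ exactly, so the qubit is pure from $T_0$ on.

Let $\delta$ be the running maximum of $|\vec s_\epsilon-\vec s|$. While $\delta\le z_0/2$ we have $|\vec v-\epsilon\vec\nu|\le2\epsilon\nu\delta/z_0$, and thus $v\le2\epsilon\nu$. Using $|a-a_0|\le v^2$ and $|U|\le g\int\nu\,dt$, we get

$$
\delta\le g\int(|a-a_0|+\epsilon|U|v)\,dt\le(4g+2g^2T)\epsilon^2D.
$$

The construction is therefore valid when $\epsilon\sup\nu$ and $\epsilon^2D/z_0$ are small. Now integrate

$$
\frac{d}{dt}(\vec\lambda\cdot\vec s_\epsilon)=g(a-a_0)\,\vec\lambda\cdot(\hat x\times\vec s_\epsilon)-g\epsilon U\,\vec v\cdot\vec\lambda .
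$$

Here $\vec\lambda\cdot(\hat x\times\vec s_\epsilon)=\phi_x+O(\delta)$ and $(a-a_0)\phi_x=-|\phi_x|[v^2/2+O(v^4)]$. Since $\vec\lambda(T)=-\hat z$, we obtain

$$
z_\epsilon(T)=-\epsilon^2Q+O\Big(\epsilon^4\frac{D^2}{z_0}+\epsilon^4\int|\phi_x|\nu^4dt\Big), \tag{13}
$$

with a constant independent of $r<1$. If $z_\epsilon(T)<0$, the qubit crosses the equator in a pure state between $T_0$ and $T$. As $|\dot z_\epsilon|\le r$ there, it follows that $T_{cl}-T_q\ge|z_\epsilon(T)|/r$.

### B. Improving an Off pulse

On an Off pulse $[t_1,t_1+\pi]$, the quantities $z$ and $\lambda_z$ are constant and $\phi_x$ is a negative multiple of $\sin(t-t_1)$. For a Lipschitz function $f$ supported on this pulse, take

$$
\beta=-fe^{gx/z},\qquad \gamma=\dot f e^{gx/z}/g,\qquad U=-z\beta.
$$

These satisfy (12). Since $z\dot V=\lambda_z\dot U-g\beta\phi_x$, we find

$$
Q=\frac g2\int|\phi_x|\,e^{2gx/z}\Big(f^2-\frac{\dot f^2}{g^2}\Big)dt.
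$$

The weight vanishes linearly at both switchings, so the standard logarithmic cutoff applies. Let $f=1$ at distance more than $e^{-L}$ from both ends, let $f=0$ within $e^{-2L}$ of them, and interpolate linearly in the logarithm of the distance. As $L\to\infty$, the integral containing $\dot f^2$ is $O(1/L)$, while the other has a positive limit. Thus $Q>0$ for large $L$, and (13) with small $\epsilon$ gives

$$
\boxed{\,T_q<T_{cl}\quad\text{for every } 0<r<1.\,} \tag{14}
$$

Near a step $r_n=\tan(\pi/4n)$, $n\ge2$, this has a large effect. Take the perturbed trajectory for $r_n$ and lower $r$ slightly. Keep $b(t)$, $u(t)$ and $a_0(t)$, and solve the second equation of (2) for $c$. By continuity the final $z$ stays negative, so

$$
T_q(r)<T_{cl}(r_n)\le(n-1)\pi+n\pi/\omega.
$$

The second inequality holds because at $r_n$ the equator is reached by $n$ On half-turns separated by Off pulses, and $\omega$ increases with $r$.

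A classical optimum for $r<r_n$ needs at least $n+1$ On pulses. If it has exactly $n+1$, the first and last must together raise the polar angle by more than $2\arctan r$. This takes at least $(2/r)\arctan r\ge2/\omega$. Hence $T_{cl}(r)\ge n\pi+[(n-1)\pi+2]/\omega$, and the same bound holds with more pulses. Subtracting,

$$
T_{cl}(r)-T_q(r)>\pi-\frac{\pi-2}{\omega}>2\quad\text{for all } r<r_n \text{ close enough to } r_n. \tag{15}
$$

### C. Size of the saving for a weak field

We now fix $0<\eta<1$ and let $r\to0$ along $\pi/(4r)=n+\eta$, with $n$ an integer. We will prove that

$$
\boxed{\,\lim r\ln(T_{cl}-T_q)=-4\ell,\qquad \ell=1+\frac2\pi\arctan\eta.\,} \tag{16}
$$

*1. The quantum optimum is almost classical.* For a quantum optimum, define

$$
m=\max_t\max\{|p_z|,\ g|p_x+ip_y|\},\qquad A=p_z+gp_x.
$$

Equations (6) and (7) give

$$
\dot A=g^2(b\phi_z-c\phi_y),\qquad A(T)=gp_x(T). \tag{17}
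$$

Since $T=O(1/g)$, both $p_z$ and $m$ are $O(g)$. The planar vector $F=(\phi_x,p_y)$ then satisfies $|F|^2+|\dot F|^2=1+O(g^2)$ and $\ddot F=O(1)$. In any unit time interval it therefore spends a time $O(\delta)$ in the disc $|F|\le\delta$. In particular $N>0$ almost everywhere. If $m$ were zero the trajectory would be classical, contrary to (14), so we may put $L=\ln(1/m)$.

By (5), both $|c|$ and $g|b|$ are at most $\min(1,m/|F|)$. Their integrals over a unit interval are thus $O(mL)$. Integrating (6) from $t=0$ gives $p_x+ip_y=O(mL)$, and then (17) gives $A=O(gmL)$. Hence $m=O(gmL)$. This means that $gL$ is bounded below by a positive constant, so $\vec p$ is exponentially small in $1/g$.

*2. The final point.* For both the quantum and the classical optimum, (5), (6) and (8) now give

$$
\begin{gathered}
\phi_x+i\phi_y=[1+O(g^2)]e^{i\varphi},\qquad \dot\varphi=1+O(g^2),\\
\theta(t)=r\int_{\varphi(0)}^{\varphi(t)}\max(\cos\varphi,0)\,d\varphi+O(g^2).
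\end{gathered} \tag{18}
$$

Let $\alpha=\arcsin\eta$. The same estimates hold for the classical extremal starting with $\vec\phi=(\cos\alpha,-\sin\alpha,0)$. The integral from $-\alpha$ to $2n\pi+\alpha$ equals $2n+2\eta=\pi/(2r)$. This extremal therefore reaches the equator at time $2n\pi+2\alpha+O(g)$, which bounds both optimal times.

For either optimum, $z(T)=0$ then forces $\theta(T)=\pi/2$. Remove $n$ full periods from the integral in (18). What remains is an interval of length at most $2\alpha+O(g)$ with integral $2\sin\alpha+O(g)$, and it must tend to $[-\alpha,\alpha]$ modulo $2\pi$. Using also $\phi_x(T)=y(T)\lambda_z(T)$, we obtain

$$
gT\to\frac{\pi^2}{4},\quad \vec\phi(T)\to(\cos\alpha,\eta,0),\quad \lambda_z(T)\to-1,\quad y(T)\to-\cos\alpha. \tag{19}
$$

*3. The slow motion of $\vec p$.* Consider a sequence of quantum optima along which $gL$ stays bounded. Put $\mu=e^{-L}$ and $N_\mu=\sqrt{\phi_x^2+\mu^2}$. Here $\mu=m$, but the two will differ in step 5.

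From $\vec\phi\cdot\vec p=0$ and $N\ge|\phi_x|$ we get $|\phi_yb|\le|p_x|+|\phi_zc|$ and $|\phi_xb|\le|p_y|$. Therefore

$$
b=O(m/g+g|c|). \tag{20}
$$

In particular $b=O(g)$, and $c=[1+O(g^2)]\,p_z/\sqrt{\phi_x^2+p_z^2}$. The last quotient differs from $p_z/N_\mu$ by at most $\min(1,m^3/|\phi_x|^3)$. So $c=p_z/N_\mu$, up to an error whose absolute integral over a unit interval is $O(m)$.

Define $S=g(\phi_xp_y-\phi_yp_x)$ and $Z=A+iS$. The relation $\vec\phi\cdot\vec p=0$ gives, with errors $O(g^2m)$,

$$
gp_x=-\phi_yS,\qquad gp_y=\phi_xS,\qquad p_z=A+\phi_yS. \tag{21}
$$

Thus $m\le2\max|Z|$ for small $g$. Differentiation yields

$$
\dot S=g^2(c\phi_y^2-\phi_xp_z-cp_x^2-b\phi_y\phi_z)+g\Omega\phi_zp_x.
$$

With (17) and (20), this gives

$$
\dot Z=g^2(i\phi_y^2-\phi_y)\,p_z/N_\mu,
$$

up to an error whose absolute integral over a unit interval is $O(g^2m)$.

Divide time into cells $|\varphi-\varphi(t_j)|\le\pi/2$ around the zeros $t_j$ of $\phi_x$. On a full cell,

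$$
\int\frac{dt}{N_\mu}=2L+O(1),\qquad p_z=p_z(t_j)+O(m|t-t_j|),\qquad \phi_y=\pm1+O(g^2+|t-t_j|).
$$

The increment of $Z$ over the cell is therefore

$$
2g^2L(i\mp1)(A\pm S)+O(g^2m)=2g^2L(iZ\mp\bar Z)+O(g^2m).
$$

Within a full or partial cell, $Z$ varies by only $O(gm)$. The signs alternate, so two consecutive cells multiply $Z$ by $e^{4ig^2L}$, with error $O(g^2m)$. Summing over $O(1/g)$ cells,

$$
Z(t)=p_z(0)\,e^{2ig^2Lt/\pi}+O(gm). \tag{22}
$$

It follows that $m=O(|p_z(0)|)$. For $t=T-o(1)$, Eqs. (19), (21) and (22) give

$$
p_z(t)=p_z(0)\Big[\cos\frac{\pi gL}{2}+\eta\sin\frac{\pi gL}{2}+o(1)\Big]. \tag{23}
$$

The first positive zero of the trigonometric expression is at $gL=\ell$.

*4. Upper bound on the saving.* Since $p_z(T)=0$ and $m>0$, Eq. (23) implies $\liminf gL\ge\ell$. Apply the classical field $g(1+a)$, with $a(t)$ taken from the quantum optimum. The resulting Bloch vector differs from the quantum one by at most

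$$
g\int|u|v\,dt\le\Big(g\int v\,dt\Big)^2=O(m^2L^2/g^2).
$$

By (19), an additional On pulse lowers $z$ at a rate of order $g$. Hence $T_{cl}-T_q=O(L^2e^{-2L}/g^3)$, and the upper limit in (16) is at most $-4\ell$.

*5. Lower bound on the saving.* Return to the classical optimum, and set $T_0=T-g$. Let $L$ be a free parameter with $gL$ in a compact subset of $(0,\infty)$, and again let $\mu=e^{-L}$. On $[0,T_0]$, solve the differential equations (12) with

$$
\vec p=V\vec s-U\vec\lambda,\qquad \vec\nu=(0,p_y,p_z)/N_\mu,\qquad U(0)=0,\quad V(0)=1.
$$

Then $\vec\phi\cdot\vec p=0$ and $\dot{\vec p}=\vec B\times\vec p+g\vec\nu\times\vec\phi$. Equations (6) hold with $(\beta,\gamma)$ in place of $(b,c)$, with two changes. The term $gcp_x$ is absent, and $(\dot p_y,\dot p_z)$ acquires the term $g(a_0-\phi_x/N_\mu)(-p_z,p_y)$. With $m$ defined from this $\vec p$ as before, the new term is $O(m)$, and its absolute integral over a unit interval is $O(\mu m)$.

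The derivation of (20)–(23) therefore applies, uniformly in $gL$, with $p_z(0)=1$ and $m=O(1)$. Since $V=O(1/g)$ and $z(T_0)=O(g^2)$, we have $U(T_0)=p_z(T_0)+o(1)$. By (23) and the intermediate value theorem, we can choose $L$ so that $U(T_0)=0$ and $gL\to\ell$.

The identity $gN_\mu\nu^2=V\dot U-U\dot V$ and an integration by parts now give

$$
Q=\frac g2\int(N_\mu-|\phi_x|)\,\nu^2dt.
$$

Near the first switching, $p_z=1+O(g)$ by (22). The interval there on which $|\phi_x|\le\mu$ already contributes a positive constant times $g$ to $Q$.

It remains to bound the error in (13). Since $\nu=O(1/(gN_\mu))$,

$$
D=O(g^{-3}\mu^{-1}),\qquad \int|\phi_x|\nu^4dt=O(g^{-5}\mu^{-2}).
$$

Also $z=[1+O(g^2)]\cos\theta$ with $\theta$ nondecreasing, so (19) gives $1/z_0=O(g^{-2})$. For $\epsilon=g^5\mu$ the construction of Sec. IV A is valid, and the error is $O(\epsilon^2g^2)=o(\epsilon^2Q)$. The saving is thus at least a positive constant times $g^{10}e^{-2L}$. This completes the proof of (16).

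## V. Weak-field solution for other latitudes

For a pure target with fixed polar angle $0<\Theta\le\pi$, we show that

$$
\boxed{\,\lim_{r\to0}rT_{cl}=\pi\Theta,\qquad \lim_{r\to0}rT_q=\pi\mathcal T,\qquad \mathcal T=\min_{0\le\kappa\le\pi}\ \max_{0\le k\le1}\frac{d(\kappa)+k\kappa}{E(k)},\,} \tag{24}
$$

where

$$
d(\kappa)=\arccos(\cos\Theta\cos\kappa),\qquad E(k)=\int_0^{\pi/2}\sqrt{\cos^2t+k^2\sin^2t}\,dt.
$$

### A. The averaged problem

We use averaging of the control system [13], which is elementary here. With $\xi=e^{-it}(y-ix)$, and a prime for the derivative with respect to $\tau=gt$, Eq. (2) reads

$$
\xi'=-e^{-it}[(1+a)z+bu],\qquad \zeta'=(1+a+ib)\,\mathrm{Re}(e^{it}\xi)+ic\zeta.
$$

The coefficients of this linear system are $(1+a)e^{it}$, $be^{it}$ and $c$. Their possible averages $\langle\cdot\rangle$ over one period form a compact convex set. As $g\to0$, their weak-* limits are exactly the measurable functions of $\tau$ with values in that set, and the trajectories converge uniformly.

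For a limit trajectory, shift $t$ in the averages by $\arg\xi$. The unit vector $\vec R=(|\xi|,z,u)$ then obeys

$$
\vec R'=\vec\Gamma\times\vec R,\qquad \vec\Gamma=\big(\langle c\rangle,\,-\langle b\cos t\rangle,\,\langle a\cos t\rangle\big). \tag{25}
$$

Where $\xi=0$, this holds almost everywhere with $a=b=0$. Conversely, every solution of (25) is realized with real $\xi$, by taking controls even in $t$. The admissible $\vec\Gamma$ form a compact convex set. Its support function, at a unit vector with first component $\pm k$, is $2E(k)/\pi$.

To bound the time from below, write

$$
\vec\Gamma=\kappa'\hat e_1+\vec\Gamma_0,\qquad \kappa'=\langle c\sin^2t\rangle,\qquad \vec\Gamma_0=\langle(c\cos t,-b,a)\cos t\rangle.
$$

For each $k$, the Cauchy–Schwarz inequality gives

$$
|\vec\Gamma_0|+k|\kappa'|\le\Big\langle|\cos t|\sqrt{1-c^2\sin^2t}+k|c|\sin^2t\Big\rangle\le\frac2\pi E(k).
$$

In the frame turned about $\hat e_1$ by $\kappa(\tau)$, with $\kappa(0)=0$, the speed of $\vec R$ is at most $|\vec\Gamma_0|$. In that frame the target lies at distance $d(\kappa)$ from the starting point. Hence the final time $\tau_f$ satisfies $d(\kappa)+k|\kappa|\le2\tau_fE(k)/\pi$ for all $k$, and $\tau_f\ge\pi\mathcal T/2$.

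To attain the bound, take the minimizing $\kappa$ and $\tau_f=\pi\mathcal T/2$. Turn the frame uniformly, and move within it along the great circle at speed $d(\kappa)/\tau_f$. The support function shows that this $\vec\Gamma$ is admissible. We thus arrive within $o(1)$ of the target.

For $\Theta>\pi/2$, the control $(a,b,c)=(0,0,\pm1)$ then makes $u$ exactly zero in a time $o(1/g)$, because $z$ is bounded away from zero. Off–On pairs correct the polar angle in a further time $o(1/g)$.

In the classical case $|\vec\Gamma|\le2/\pi$. On half-turns separated by Off pulses, with a last correcting pair, attain this rate, which proves the first limit in (24). For $\Theta\le\pi/2$ we have $d(\kappa)\ge\Theta$, so $\mathcal T=\Theta$ and the classical sequence attains the second limit as well.

### B. The equator is critical

Let $\pi/2<\Theta<\pi$ and $q=|\cot\Theta|$. We have $d(\kappa)=\Theta-q\kappa^2/2+O(\kappa^4)$, and the standard expansion of the complete elliptic integral is

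$$
E(k)=1+\frac{k^2}{2}\Big(\ln\frac4k-\frac12\Big)+O(k^4|\ln k|). \tag{26}
$$

Because of the logarithm, $\max_k\{k\kappa-\Theta[E(k)-1]\}=o(\kappa^2)$. A small $\kappa>0$ therefore gives $\mathcal T<\Theta$.

At $\Theta=\pi$ we have $d(\kappa)+\kappa=\pi$, so $k=1$ gives $\mathcal T\ge2$. For every $\Theta$, the choice $\kappa=\pi/2$ and the inequality $E(k)\ge\pi(1+k)/4$ give $\mathcal T\le2$. Thus **the limiting speed-up factor $\Theta/\mathcal T$ exceeds one exactly when $\Theta>\pi/2$, and equals $\pi/2$ at the south pole.**

The onset of the speed-up is given by

$$
1-\frac{\mathcal T}{\Theta}\sim4\exp\Big(-2-\frac{2|\tan\Theta|}{\Theta}\Big)\qquad\text{as }\Theta\downarrow\frac\pi2. \tag{27}
$$

To prove this, let $\mathcal T_0=\min_k[\Theta+k^2/(2q)]/E(k)$. By (26), a minimizer satisfies $k_0\sim4e^{-1-1/(q\Theta)}$, and $1-\mathcal T_0/\Theta\sim k_0^2/4$. Since $\sin d(\kappa)\ge\sin\Theta$, we have $d(\kappa)\ge\Theta-q\kappa^2/2$. For small $q$, choosing $k=q\kappa$ in (24) then gives $\mathcal T\ge\mathcal T_0$.

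Conversely, take $\kappa=k_0/q$. The line $k\mapsto\Theta-q\kappa^2/2+k\kappa$ is tangent at $k_0$ to the convex function $\mathcal T_0E(k)$, so it lies below it. Hence $\mathcal T\le\mathcal T_0+O(k_0^4/q^4)$, and (27) follows.

## VI. Examples

For the uniform superposition, the single pulses shown in Ref. [7] for $r=1.1$ and $r=10$ remain optimal with any quantum controller. The six multi-pulse examples given there, from $r=0.85$ to $r=0.2$, can all be shortened. Just below $r=\sqrt2-1$ the saving exceeds $2/\Delta$. For a weak field, the coefficient $4\ell$ in (16) increases from $4$ to $6$ with $\eta$, and is about $5.18$ midway between two steps.

For other latitudes, numerical evaluation of (24) gives the following rounded values.

| $\Theta$ | $\pi/2$ | $2\pi/3$ | $3\pi/4$ | $\pi$ |
|---|---|---|---|---|
| $\lim_{r\to0}T_q/T_{cl}$ | 1 | 0.93 | 0.84 | 0.64 |

The last entry corresponds to the time $2\pi/\Omega_0$ of the familiar resonant swap, in which a controller prepared in the target state exchanges it with the qubit. A swap beats classical control only for $\Theta>2$, about $115^\circ$. The optimal protocol does so as soon as $\Theta$ exceeds $90^\circ$.

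## VII. Conclusion and future work

We have determined when a quantum controller with one nonnegative bounded transverse coupling prepares a pure uniform superposition faster than a classical field: exactly when $\Omega_0<\Delta$. The gain arises because entangling and disentangling cost very little at the switchings, and between them the entanglement permits a negative effective field. We found the exponent of the weak-field saving away from the steps, and the weak-field limit of the minimum time at every latitude.

We have not obtained a closed form for $T_q$ at finite $r<1$. Equation (16) also leaves out the narrow windows where $\pi/(4r)$ approaches an integer, which contain the complementary sequences of Ref. [7], although the strict inequality (14) holds there. Finally, the controller was assumed to be arbitrarily fast and free of decoherence. It remains to find how much of the speed-up survives when these assumptions are relaxed.
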